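# Why Must an Auditor Keep Buying Labels? A First-Label Proof of the Price of Vigilance

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor that certifies safe systems and refuses unsafe ones must buy trusted labels, even when nothing has gone wrong. How little is needed to prove this? Mondal et al. (2026) show that each monitored coordinate costs at least $\mathrm{kl}(1-\beta\|\delta)/\mathrm{kl}(q_0\|q_1)$ labels in expectation. The standard proofs of such bounds account for the information in a whole transcript of unbounded length. We prove the same theorem by conditioning on the first label. We define a profit for each labeling rule and show that a profitable rule has a continuation that is more profitable by a fixed amount. Since $\log z\le z-1$ puts a common ceiling on these profits, no rule is profitable, and the theorem follows. The proof needs no chain rule, data processing, Wald identity, stopped change of measure, or truncation. It covers randomized adaptive auditors, including those that never halt.

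## 1 Introduction

Imagine that an automatic evaluator has agreed with human raters in every past audit. Its errors may since have changed in a way that its scores do not reveal, and only fresh trusted labels can rule this out. The main lower bound of Mondal et al. (2026, Theorem 1), the *price of vigilance*, says how many labels are needed.

The reason for the bound is easy to state: one label is worth $d=\mathrm{kl}(q_0\|q_1)$ units of evidence, and a certificate requires $\mathrm{kl}(1-\beta\|\delta)$ units. The work lies in adding up evidence over a random, unbounded number of labels and relating the sum to the final decision.

We avoid forming that sum. Instead, we charge slightly more than $d$ for each label. A rule then overpays for its first label, so it is better off starting from one of the two possible answers. Such improvements cannot go on forever.

The proof has two parts:

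- **No profit from overpriced labels.** Conditioning on one bit and using $\log z\le z-1$ shows that no rule makes a profit at any price above $d$ (Lemma 2).
- **From a certificate to a payoff.** A two-valued payoff turns the two error guarantees into the full bound, with its exact constant (Theorem 1).

The inequality goes back to Wald, and logarithmic payoffs and per-sample prices are also classical. What we offer is the proof.

## 2 Related work

**Information in a transcript.** Wald (1945) proved the bound for sequential tests, and Kaufmann et al. (2016, Lemma 1) extended it to adaptive sampling from several sources. This route combines a change of measure at the stopping time, Jensen's inequality, and Wald's identity. Garivier et al. (2019) simplified it to the chain rule followed by data processing. Theirs is the simplest earlier proof we know. It is the route taken by Mondal et al. (2026) and analyzed step by step by Balsubramani (2026). Appendix A compares the ingredients.

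**Logarithmic payoffs.** Relative entropy as the best growth rate of log wealth is due to Kelly (1956). The expression $\mathbb E_P\log W+1-\mathbb E_QW$ in our profit is the variational lower bound on relative entropy used by Nguyen et al. (2010), a linearized form of the Donsker–Varadhan formula. The statement of Lemma 2 is essentially a special case of the Wald inequality for e-variables of Degenne and Serré (2026, Theorems 3.3 and 6.3). They obtain a sharper constant for composite hypotheses by running the algorithm repeatedly.

**Pricing observations.** The closest method is the recursive analysis of tests with a cost per sample (Wald and Wolfowitz, 1948; Arrow et al., 1949). Naghshvar and Javidi (2013) use dynamic programming to derive lower bounds for active testing. Pabbaraju et al. (2025) prove optimality of the sequential probability ratio test for symmetric coins by local improvements, together with truncation and optional stopping. Our use of a small slack to force a strict improvement is borrowed from the textbook proof of the maximum principle. We have not seen these ideas combined into the proof below.

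## 3 The auditing model

We use the Bernoulli model of Mondal et al. (2026). There are $M$ coordinates and two means $0<q_0<q_1<1$. Each request at a coordinate returns a fresh, independent Bernoulli label. Under $P_0$, all coordinates have mean $q_0$ and are safe. Under $P_i$, coordinate $i$ has mean $q_1$ and is unsafe, while the others are unchanged. Cheap observations are independent of the labels and have the same law in every case.

**Auditors.** An auditor chooses its requests measurably from past observations and private randomness. It need not halt. Its transcript determines the number $N_i\in\{0,1,\dots,\infty\}$ of requests at coordinate $i$ and the event $A$ that all coordinates are certified.

**Guarantees.** Fix $\beta,\delta\ge0$ with $1-\beta>\delta$. An auditor is *honest* if the probability that it certifies any unsafe coordinate is at most $\delta$. It is *live* if $P_0(A)\ge1-\beta$. We use only the consequences

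$$
P_0(A)\ge1-\beta,\qquad P_i(A)\le\delta\quad(1\le i\le M).\tag{1}
$$

**Notation.** Write $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with the usual boundary conventions. Let $p_0,p_1$ be the mass functions of $\mathrm{Ber}(q_0),\mathrm{Ber}(q_1)$, and put

$$
d=\mathrm{kl}(q_0\|q_1)=\sum_{y\in\{0,1\}}p_0(y)\log\frac{p_0(y)}{p_1(y)}>0 .
$$

## 4 Why the first label suffices

**Theorem 1 (Price of vigilance; Mondal et al., 2026).** *If an auditor is honest and live, then*

$$
\mathbb E_0N_i\ \ge\ \frac{\mathrm{kl}(1-\beta\|\delta)}{\mathrm{kl}(q_0\|q_1)}\quad\text{for each }i,
\qquad\text{and so}\qquad
\mathbb E_0\sum_{i=1}^MN_i\ \ge\ M\,\frac{\mathrm{kl}(1-\beta\|\delta)}{\mathrm{kl}(q_0\|q_1)} .
$$

We deduce this from a statement about one coin. A *rule* reads $N$ bits, in order, from a tape $x\in\{0,1\}^{\mathbb N}$ and receives a payoff $W$. Formally, it is a pair of measurable functions of the tape, where $W$ takes finitely many positive values and $N\in\{0,1,\dots,\infty\}$. Whenever $N(x)=n<\infty$, both functions must be constant on the tapes that share their first $n$ bits with $x$. Let $\mathbb E_q$ denote expectation over an i.i.d. $\mathrm{Ber}(q)$ tape.

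**Lemma 2 (No profit from overpriced labels).** *For every price $c>d$, every rule has profit*

$$
\Pi(W,N):=\mathbb E_{q_0}\log W+1-\mathbb E_{q_1}W-c\,\mathbb E_{q_0}N\ \le\ 0 .
$$

*Proof sketch.* Profit is at most $\log(\max W/\min W)$, so a profitable rule must read a bit. Fix that bit to $y$ and multiply the payoff by $p_1(y)/p_0(y)$. On average over $y$, the profit rises by exactly $c-d$, while the ceiling does not rise. Repeatedly choosing the better $y$ breaks the ceiling.

For Theorem 1, pay the auditor $(1-\beta)/\delta$ on $A$ and $\beta/(1-\delta)$ otherwise. By (1), its profit before label costs is at least $\mathrm{kl}(1-\beta\|\delta)$, and by Lemma 2 the labels must consume all of it. Appendix B gives both proofs in full.

## 5 Limitations

Our claim of simplicity compares proofs with their ingredients included. A reader who assumes the lemma of Kaufmann et al. (2016) already has essentially the whole theorem. Likelihood ratios also remain in the background, since our one-bit multipliers compound to one along a path, although we never need an identity for that product. Like the original theorem, the result assumes independent labels, and it does not settle the question of Mondal et al. about finite pools. We do not revisit their validity or efficiency results.

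## 6 Conclusion

The price of vigilance follows from conditioning on one bit and from $\log z\le z-1$. At the exact price $c=d$, the same computation gives an induction for rules of bounded depth. Charging slightly more makes each step a fixed gain, so unbounded and nonterminating rules require no further argument.

## Appendix A: Extended related work

Table 1 lists what each route has to establish.

**Table 1.** Ingredients of three proofs of Theorem 1.

| Route | Accounting for labels | Unbounded sample size | Reaching the error levels |
|---|---|---|---|
| Wald; Kaufmann et al. | Change of measure and Wald's identity | Both identities proved at a stopping time | Conditional Jensen on $A$ and $A^c$; monotonicity of $\mathrm{kl}$ |
| Garivier et al.; Mondal et al. | Chain rule for transcript laws | Chain rule at a stopping time, or a limit of truncated divergences | Data processing; monotonicity of $\mathrm{kl}$ |
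| This paper | Conditioning on one bit | No separate step | $\log z\le z-1$; substitution of (1) |

Our payoff can also shorten the first route: apply $\log z\le z-1$ to its product with the stopped likelihood ratio. That variant still needs both identities at the stopping time. The improvement step in Lemma 2 is what removes them.

## Appendix B: Proofs

**Proof of Lemma 2.** Let $R=\max W/\min W$. Since $1-z\le-\log z$,

$$
\Pi(W,N)\ \le\ \log\max W+1-\min W\ \le\ \log R .\tag{2}
$$

Suppose that $\Pi(W,N)>0$. Then $\mathbb E_{q_0}N<\infty$. By (2), $W$ is not constant, so $N\ge1$ on every tape. For $y\in\{0,1\}$, let $yx$ be the tape $x$ with $y$ placed in front, and define

$$
W_y(x)=\frac{p_1(y)}{p_0(y)}\,W(yx),\qquad N_y(x)=N(yx)-1 .
$$

Each $(W_y,N_y)$ is a rule with $\max W_y/\min W_y\le R$. Conditioning on the first bit gives

$$
\begin{aligned}
\textstyle\sum_y p_0(y)\,\mathbb E_{q_0}\log W_y&=\mathbb E_{q_0}\log W-d,\\
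\textstyle\sum_y p_0(y)\,\mathbb E_{q_1}W_y&=\mathbb E_{q_1}W,\\
\textstyle\sum_y p_0(y)\,\mathbb E_{q_0}N_y&=\mathbb E_{q_0}N-1 .
\end{aligned}
$$

Hence

$$
\sum_y p_0(y)\,\Pi(W_y,N_y)=\Pi(W,N)+(c-d),
$$

so one of the two new rules has profit at least $\Pi(W,N)+(c-d)$. Its profit is again positive, and we may repeat. After $k$ steps we have a rule with profit above $k(c-d)$ and payoff ratio at most $R$. For large $k$ this contradicts (2). $\square$

**Proof of Theorem 1.** We may assume $\beta,\delta>0$, since otherwise we can increase both by a small $\varepsilon$ and let $\varepsilon\downarrow0$ in the result. Fix $i$, and set

$$
W=\frac{1-\beta}{\delta}\ \text{ on }A,\qquad W=\frac{\beta}{1-\delta}\ \text{ on }A^c .
$$

The first value is the larger because $1-\beta>\delta$. Therefore (1) gives

$$
\mathbb E_iW\le\delta\,\frac{1-\beta}{\delta}+(1-\delta)\,\frac{\beta}{1-\delta}=1,
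\qquad
\mathbb E_0\log W\ge\mathrm{kl}(1-\beta\|\delta).
$$

Draw all labels in advance. Let $x$ be the tape of labels at coordinate $i$. Let $\omega$ collect the other labels, the cheap observations, and the private randomness. Under both $P_0$ and $P_i$, the variable $\omega$ is independent of $x$ and has the same law.

For fixed $\omega$, the pair $(W,N_i)$ is a rule, because changing unread bits does not change the run, whether or not it halts. Applying Lemma 2 and averaging over $\omega$ gives, for every $c>d$,

$$
c\,\mathbb E_0N_i\ \ge\ \mathbb E_0\log W+1-\mathbb E_iW\ \ge\ \mathrm{kl}(1-\beta\|\delta).
$$

Let $c\downarrow d$ to obtain the first bound, and sum over $i$ to obtain the second. $\square$
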